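# Nonminimal Fixed Points and the Exact Trade-Off Between Risk Attitudes on Positive Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-average entropic-risk control on proper cones when the Bellman operator maps linear functions to affine functions. For one risk parameter $\theta$, the optimal cost is known to come from the smallest fixed point of a map on the dual cone. We determine what a single policy can achieve at all risk parameters up to a level $b>0$. We assume that the stage cost dominates the state norm, that the minimizing feedback rules satisfy an exponential-moment bound, and that the smallest fixed point at level $b$ exists with some integrability to spare. Among policies with finite cost at $b$, the optimal cost at $\theta\in(0,b)$ comes from the *largest* fixed point below the smallest fixed point of level $b$. It can exceed the unconstrained optimum by an arbitrarily large factor, even for scalar positive systems. These fixed points determine the entire trade-off. After multiplication by $\theta$, finite cost bounds on $(0,b]$ can be met by one randomized, history-dependent policy exactly when a convex function vanishing at zero fits between them and the constrained optimal costs. The same policy can be made optimal at every $\theta\le0$.

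## I. Introduction

Few optimal control problems have value functions described by finitely many parameters. The linear-quadratic regulator and positive systems with linear costs [3], [4] are two such classes, and [2] unifies them through linear value functions on proper cones. Al Ahdab and Leth [1] extend this framework to stochastic systems with an entropic-risk criterion. They reduce dynamic programming to a map $\Phi_\theta$ on the dual cone, whose smallest fixed point gives the optimal time-average cost. Under cost observability, the fixed point is unique for $\theta\le0$. For $\theta>0$, they show that uniqueness can fail, and they leave conditions for uniqueness and convergence open.

A designer rarely cares about one value of $\theta$ only. A finite cost at a large parameter $b$ bounds the expected cost under every perturbed model in terms of its relative entropy [5], and is the stochastic counterpart of an $H_\infty$ constraint [6]. As in mixed $H_2/H_\infty$ design [7], one would like to optimize at a smaller parameter subject to such a guarantee. More generally, one would like to know which costs can be achieved at different parameters simultaneously. We show that the additional fixed points of $\Phi_\theta$ answer these questions.

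The closest precedents concern total-cost problems. Willems [8] identifies the largest solution of the algebraic Riccati equation with the optimum under a stability constraint. Bertsekas [9] relates multiple solutions of Bellman's equation to restricted classes of stable policies and to value iteration from above. For nonnegative costs, the multiplicity in those works reflects a lack of detectability. Here the cost detects the state in one step, and the multiplicity is caused by risk aversion. Strategies that are asymptotically optimal for many exponential moments at once are studied in [10] for static problems in information theory. For finite Markov decision processes, constrained risk-sensitive problems are treated in [11], and the stability of optimal discounted policies in [12]. Our controller uses a counter in the spirit of Blackwell approachability [13] and virtual queues [14]. To handle the unbounded state, we run the dynamic programming recursion over the magnitude of this counter instead of over time.

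Under Assumptions III.1–III.3, and for levels $b$ at which the smallest fixed point exists with some integrability to spare, our main contributions are as follows.

1. We show that a possibly nonminimal fixed point gives the optimal cost under a robustness constraint (Theorem III.7). With terminal weights allowed in the constraint, every linearly stable fixed point in the interior of the domain arises in this way (Corollary III.8).
2. We characterize all finite cost bounds on $(-\infty,b]$ that one policy can meet (Theorem IV.1), and solve the problem with two risk parameters explicitly (Corollary IV.4).
3. Under joint continuity and a strict monotonicity condition, we characterize convergence of the recursion below the level-$b$ solution, and the existence of a policy optimal for all $\theta\le b$ (Corollary IV.5).
4. We give a scalar positive system in which robustness raises the optimal cost by an arbitrarily large factor (Section V-A).

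## II. Notation and Preliminaries

Let $\mathcal X\subseteq\mathbb R^{n_x}$ be a proper cone with dual cone $\mathcal X^*$. We write $\lambda\preceq\mu$ if $\mu-\lambda\in\mathcal X^*$. Order intervals are compact, so monotone order-bounded sequences converge. An inequality $c+\lambda^\top x\le d+\mu^\top x$ holds on $\mathcal X$ if and only if $c\le d$ and $\lambda\preceq\mu$.

For a nonnegative random variable $\mathsf y$, let $\mathcal R_\theta(\mathsf y):=\theta^{-1}\log\mathbb E e^{\theta\mathsf y}$ for $\theta\ne0$, and $\mathcal R_0(\mathsf y):=\mathbb E\mathsf y$. This quantity is nondecreasing in $\theta$, the function $\theta\mapsto\theta\mathcal R_\theta(\mathsf y)$ is convex, and $\mathcal R_\theta(s\mathsf y)=s\mathcal R_{s\theta}(\mathsf y)$ for $s>0$. We write $\mathbb E[\mathsf y;A]:=\mathbb E[\mathsf y\mathbf 1_A]$ and $z_+:=\max\{z,0\}$.

## III. Problem Formulation and Solutions

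### A. Problem Setup and Assumptions

We use the Borel model of [1]. At $x\in\mathcal X$, an input $u$ is selected from a nonempty admissible set $\mathcal A(x)$. A disturbance $\mathsf w\sim P(\cdot\mid x,u)$ is drawn, conditionally independently of the past. The stage cost is $\ell=\ell(x,u,\mathsf w)$ and the next state is $\mathsf x^+=f(x,u,\mathsf w)\in\mathcal X$. Both have finite conditional means. We write $\mathbb E_{x,u}$ for the one-step expectation.

Policies may be randomized and may depend on past states, inputs, and disturbances. For a fixed initial state $x_0$, let
$$S_N:=\sum_{t=0}^{N-1}\ell_t,\qquad J^\pi(\theta):=\limsup_{N\to\infty}\frac1N\mathcal R_\theta(S_N),$$
where $\ell_t$ is the cost incurred at time $t$ under $\pi$. Let $\mathcal D_\theta$ be the set of $\lambda\in\mathcal X^*$ for which the left-hand side of (1) is finite for every $x$. The following assumptions hold throughout.

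**Assumption III.1.** For every $\theta\in\mathbb R$, there are continuous maps $\Gamma_\theta,\Phi_\theta$ on $\mathcal D_\theta$ such that
$$\inf_{u\in\mathcal A(x)}\mathcal R_\theta(\ell+\lambda^\top\mathsf x^+\mid x,u)=\Gamma_\theta(\lambda)+\Phi_\theta(\lambda)^\top x,\qquad x\in\mathcal X.\tag{1}$$
The infimum is attained by a Borel rule $a_\theta(\cdot;\lambda)$, which we call a *minimizing rule*.

**Assumption III.2.** There is $\eta\in\operatorname{int}\mathcal X^*$ such that $\ell\ge\eta^\top x$ almost surely for all admissible $(x,u)$.

We write $|x|:=\eta^\top x$, which is equivalent to the norm on $\mathcal X$.

**Assumption III.3.** For every minimizing rule $a$, every $b>0$, and every $\lambda\in\mathcal D_b$, there is $C$ such that
$$\mathcal R_b(\ell+\lambda^\top\mathsf x^+\mid x,a(x))\le C(1+|x|),\qquad x\in\mathcal X.$$

The first assumption is the affine Bellman property of [1]. The second is a one-step strengthening of the cost observability used there, and corresponds to the interior-cost condition of [2]. The third holds in all examples of [1]. There, either the one-step risk is affine in $(x,u)$ and the rules grow at most linearly, or it is affine in $x$ and the rules are constant.

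By (1), $\Gamma_\theta(\lambda)\ge0$ and $\Phi_\theta(\lambda)\succeq\eta$. Both are nondecreasing in $(\theta,\lambda)$, and decreasing $\theta$ or $\lambda\in\mathcal X^*$ preserves membership in the domain. Conditioning on the history shows that every policy satisfies
$$\mathcal R_\theta(S_{N+1}+\lambda^\top\mathsf x_{N+1})\ge\Gamma_\theta(\lambda)+\mathcal R_\theta(S_N+\Phi_\theta(\lambda)^\top\mathsf x_N),\qquad\lambda\in\mathcal D_\theta.\tag{2}$$

Call $\nu\in\mathcal D_\theta$ a *supersolution at $\theta$* if $\Phi_\theta(\nu)\preceq\nu$. We use the following result from [1, Sec. III-C]. If a supersolution exists, then $\Phi_\theta^n(0)$ increases to a fixed point $\lambda_\theta$ lying below every supersolution, and
$$\rho(\theta):=\Gamma_\theta(\lambda_\theta)=\min_\pi J^\pi(\theta).\tag{3}$$
The minimum is attained by the stationary rule $a_\theta(\cdot;\lambda_\theta)$. Although [1] considers Markov policies, the lower bound extends to our class because (2) gives $\mathcal R_\theta(S_N)\ge\sum_{n<N}\Gamma_\theta(\Phi_\theta^n(0))$. Both $\lambda_\theta$ and $\rho(\theta)$ are nondecreasing in $\theta$.

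A *margin* is a pair $(b,\bar\lambda)$ such that $b>0$, the vector $\bar\lambda$ is a supersolution at $b$, and $\bar\lambda\in\mathcal D_{b'}$ for some $b'>b$. The policies respecting this margin form the class
$$\Pi(b,\bar\lambda):=\Big\{\pi:\ \limsup_{N\to\infty}\tfrac1N\mathcal R_b(S_N+\bar\lambda^\top\mathsf x_N)<\infty\Big\}.$$
With $\bar a:=a_b(\cdot;\bar\lambda)$ and $\bar\Gamma:=\Gamma_b(\bar\lambda)$, we have
$$\mathcal R_b(\ell+\bar\lambda^\top\mathsf x^+\mid x,\bar a(x))\le\bar\Gamma+\bar\lambda^\top x,\tag{4}$$
so the class is nonempty. The main case is $\bar\lambda=\lambda_b$.

**Remark III.4.** Suppose that $\mathcal D_\theta=\mathcal X^*$ for all $\theta$ and that $\Gamma_b(\lambda)\to\infty$ as $\|\lambda\|\to\infty$. Then $(b,\lambda_b)$ is a margin as soon as some policy has $J^\pi(b)<\infty$. Indeed, (2) then bounds the nondecreasing sequence $\Gamma_b(\Phi_b^n(0))$, so $\Phi_b^n(0)$ converges.

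### B. Fixed Points Below a Margin

**Lemma III.5.** The following statements hold.

(i) Let $0<\theta\le\theta_k\le b$ and $0\preceq\mu\preceq\mu_k\preceq\lambda\in\mathcal D_b$. If $(\theta_k,\mu_k)\to(\theta,\mu)$, then $\Gamma_{\theta_k}(\mu_k)\to\Gamma_\theta(\mu)$ and $\Phi_{\theta_k}(\mu_k)\to\Phi_\theta(\mu)$.

(ii) Let $0<\theta<\vartheta$, and let $\nu$ be a supersolution at $\vartheta$. Every fixed point $\mu$ of $\Phi_\theta$ with $\theta\mu\preceq\vartheta\nu$ satisfies $\mu\preceq\nu$.

(iii) For a margin $(b,\bar\lambda)$ and $0<\theta<b$, the quantities
$$\bar\lambda_\theta:=\lim_{n\to\infty}\Phi_\theta^n(\bar\lambda),\qquad\bar\rho(\theta):=\Gamma_\theta(\bar\lambda_\theta)\tag{5}$$
are well defined, nondecreasing, and right-continuous in $\theta$. The vector $\bar\lambda_\theta$ is the largest fixed point of $\Phi_\theta$ below $\bar\lambda$.

*Proof.* For (i), monotonicity and (1) give
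$$\Gamma_\theta(\mu)+\Phi_\theta(\mu)^\top x\le\Gamma_{\theta_k}(\mu_k)+\Phi_{\theta_k}(\mu_k)^\top x\le\mathcal R_{\theta_k}(\ell+\mu_k^\top\mathsf x^+\mid x,a_\theta(x;\mu)).$$
By Assumption III.3 and dominated convergence, the last expression converges to the first. Pointwise convergence on $\mathcal X$ implies convergence of the coefficients.

For (ii), let $s\in[1,\vartheta/\theta]$ be minimal with $\mu\preceq s\nu$. We have
$$\ell+s\nu^\top\mathsf x^+\le s(\ell+\nu^\top\mathsf x^+)-(s-1)|x|.$$
Since $s\theta\le\vartheta$, it follows that $s\nu\in\mathcal D_\theta$ and
$$\mu\preceq\Phi_\theta(s\nu)\preceq s\Phi_\vartheta(\nu)-(s-1)\eta\preceq s\nu-(s-1)\eta.$$
As $\eta$ is interior, minimality forces $s=1$.

For (iii), $\Phi_\theta(\bar\lambda)\preceq\Phi_b(\bar\lambda)\preceq\bar\lambda$. Thus the iterates decrease to a fixed point, and they dominate every fixed point below $\bar\lambda$. Monotonicity in $\theta$ passes to the limit. By (i), $\lim_{\vartheta\downarrow\theta}\bar\lambda_\vartheta$ is a fixed point of $\Phi_\theta$ between $\bar\lambda_\theta$ and $\bar\lambda$, so it equals $\bar\lambda_\theta$. Applying (i) again gives right-continuity of $\bar\rho$. ∎

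Our controllers switch among finitely many rules according to thresholds. The next lemma makes upward jumps across two thresholds negligible.

**Lemma III.6.** Fix a margin, minimizing rules $a_0,\dots,a_K$, and $\delta,M>0$. There are thresholds $0=m_0<\dots<m_K<m_{K+1}=\infty$, with gaps at least $M$, such that
$$\mathbb E_{x,a_j(x)}\big[e^{b(\ell+\bar\lambda^\top\mathsf x^+)};\ \ell+|\mathsf x^+|>m_{j+2}-m_{j+1}\big]\le\delta\tag{6}$$
whenever $0\le j\le K-2$ and $|x|\le m_{j+1}$.

*Proof.* Let $\mathsf y:=\ell+\bar\lambda^\top\mathsf x^+\ge\ell+|\mathsf x^+|$. Assumption III.3 at $(b',\bar\lambda)$ gives
$$\mathbb E_{x,a_j(x)}[e^{b\mathsf y};\mathsf y>d]\le e^{b'C(1+|x|)-(b'-b)d}.$$
Set $m_1=M$ and choose the remaining thresholds successively. ∎

Given such thresholds, the *level* of $z\ge0$ is the index $j(z)$ with $m_{j(z)}\le z<m_{j(z)+1}$.

### C. Constrained Time-Average Problem

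**Theorem III.7.** Let $(b,\bar\lambda)$ be a margin and $0<\theta<b$. Then
$$\inf_{\pi\in\Pi(b,\bar\lambda)}J^\pi(\theta)=\bar\rho(\theta).\tag{7}$$
The infimum is unchanged when restricted to deterministic stationary policies. If $\bar\lambda=\lambda_b$, then also
$$\inf\{J^\pi(\theta):J^\pi(b)<\infty\}=\bar\rho(\theta).\tag{8}$$

*Proof.* We first prove the lower bounds. Set $\mu:=\bar\lambda_\theta$. Every policy admitted in (7) or (8) satisfies
$$\log\mathbb E\,e^{bS_N+\theta\mu^\top\mathsf x_N}=O(N).\tag{9}$$
For (7), this follows from $\theta\mu\preceq b\bar\lambda$. For (8), note that $\Phi_b^n(0)\to\lambda_b\in\operatorname{int}\mathcal X^*$, so $\theta\mu\preceq\theta\lambda_b\preceq b\Phi_b^n(0)$ for some $n$. By (2), the left-hand side of (9) is then at most $b\mathcal R_b(S_{N+n})$.

Let $Z_t$ be the conditional expectation of $e^{\theta(\ell_t+\mu^\top\mathsf x_{t+1})}$ given the history and $\mathsf u_t$. By (2), $\mathbb E e^{\theta(S_t+\mu^\top\mathsf x_t)}$ is nondecreasing in $t$, so (9) makes each $Z_t$ finite almost surely. By (1), $Z_t\ge e^{\theta(\bar\rho(\theta)+\mu^\top\mathsf x_t)}$. Hence the positive mean-one martingale
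$$L_t:=\prod_{s<t}Z_s^{-1}e^{\theta(\ell_s+\mu^\top\mathsf x_{s+1})}$$
satisfies
$$L_t\le e^{\theta(S_t+\mu^\top\mathsf x_t-t\bar\rho(\theta))}.\tag{10}$$

Let $\mathbb Q$ have density $L_N$. Equations (9) and (10) give $\log\mathbb E_{\mathbb Q}e^{(b-\theta)S_N}=O(N)$. By Jensen's inequality and Assumption III.2,
$$\sum_{t<N}\mathbb E_{\mathbb Q}|\mathsf x_t|\le\mathbb E_{\mathbb Q}S_N=O(N).$$
Thus some integer $t\in[N-\sqrt N,N)$ has $\mathbb E_{\mathbb Q}|\mathsf x_t|=O(\sqrt N)$. Using (10) and Jensen's inequality once more,
$$\mathbb E e^{\theta S_N}\ge\mathbb E_{\mathbb Q}\big[e^{\theta S_t}/L_t\big]\ge\exp\big(t\theta\bar\rho(\theta)-\theta\,\mathbb E_{\mathbb Q}\mu^\top\mathsf x_t\big).$$
Therefore $\mathcal R_\theta(S_N)\ge N\bar\rho(\theta)-O(\sqrt N)$.

We next construct stationary policies approaching this bound. Fix $\vartheta\in(\theta,b)$ and $\varepsilon>0$. Set $\mu_K=\mu_{K+1}=\bar\lambda$ and $\mu_j=\Phi_\vartheta(\mu_{j+1})$ for $0\le j<K$, where $K$ is so large that $\Gamma_\vartheta(\mu_1)\le\bar\rho(\vartheta)+\varepsilon$. The vectors $\mu_j$ are nondecreasing in $j$. Let $a_j=a_\vartheta(\cdot;\mu_{j+1})$ for $j<K$, and $a_K=\bar a$. By (1) and (4),
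$$\mathcal R_\vartheta(\ell+\mu_{j+1}^\top\mathsf x^+\mid x,a_j(x))\le c_j+\mu_j^\top x,\tag{11}$$
with $0\le c_j\le\bar\Gamma$ and $c_0\le\bar\rho(\vartheta)+\varepsilon$.

Apply Lemma III.6 with $\delta=\varepsilon$ and $M>b\bar\Gamma/(\vartheta-\theta)$. Define
$$a(x):=a_{j(|x|)}(x),\qquad V(x):=\vartheta\mu_{j(|x|)}^\top x.$$
Let $j=j(|x|)$. Use (11) on the event that the next level is at most $j+1$, and (6) on its complement. This gives
$$\mathbb E_{x,a(x)}e^{\vartheta\ell+V(\mathsf x^+)}\le e^{\vartheta c_j+V(x)}+\varepsilon\le e^{\vartheta c_j+\varepsilon+V(x)}.$$
If $j\ge1$, then $(\vartheta-\theta)\ell\ge\vartheta\bar\Gamma$. Consequently, at every level,
$$\mathbb E_{x,a(x)}e^{\theta\ell+V(\mathsf x^+)}\le e^{\vartheta c_0+\varepsilon+V(x)}.$$
Iterating and using $V\ge0$ yields $\theta J^a(\theta)\le\vartheta(\bar\rho(\vartheta)+\varepsilon)+\varepsilon$.

Since $a=\bar a$ outside a bounded set, Assumption III.3 shows that $a$ satisfies (4) with a larger constant. Thus $a\in\Pi(b,\bar\lambda)$, and in particular $J^a(b)<\infty$. Letting $\varepsilon\downarrow0$ and $\vartheta\downarrow\theta$ completes the proof by Lemma III.5(iii). ∎

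**Corollary III.8.** Let $\theta>0$, and let $\mu$ be a fixed point of $\Phi_\theta$ with $\mu\in\operatorname{int}\mathcal D_{b'}$ for some $b'>\theta$. Suppose that $\Phi_\theta$ has a derivative $D$ at $\mu$ with spectral radius less than one. Then there is a margin $(b,\bar\lambda)$ with $b>\theta$ for which $\bar\lambda_\theta=\mu$. In particular, $\Gamma_\theta(\mu)$ is the optimal value in (7).

*Proof.* Monotonicity gives $D\mathcal X^*\subseteq\mathcal X^*$. Let $\bar\lambda:=\mu+\delta\sum_{n\ge0}D^n\eta$. Then $\Phi_\theta(\bar\lambda)=\bar\lambda-\delta\eta+o(\delta)$. For small $\delta>0$, we therefore have $\bar\lambda\in\mathcal D_{b'}$ and $\bar\lambda-\Phi_\theta(\bar\lambda)\in\operatorname{int}\mathcal X^*$, and linear stability gives $\Phi_\theta^n(\bar\lambda)\to\mu$. By Lemma III.5(i), $\bar\lambda$ is a supersolution at every $b>\theta$ sufficiently close to $\theta$. ∎

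## IV. Attainable Risk Profiles and Their Consequences

### A. Characterization

Fix a margin $(b,\bar\lambda)$. Call $G:[0,b]\to\mathbb R$ an *envelope* if it is convex and
$$G(0)=0,\qquad G(\theta)\ge\theta\bar\rho(\theta)\ \text{ for }0<\theta<b,\qquad G(b)\ge b\bar\Gamma.$$
Every envelope is nondecreasing and satisfies $G(\theta)\ge\theta\rho(0)$.

**Theorem IV.1.** Let $(b,\bar\lambda)$ be a margin.

(i) For every envelope $G$, there is $\pi\in\Pi(b,\bar\lambda)$ such that
$$J^\pi(\theta)=\rho(\theta)\ \text{ for }\theta\le0,\qquad\theta J^\pi(\theta)\le G(\theta)\ \text{ for }0<\theta\le b.$$

(ii) Suppose that $\bar\lambda=\lambda_b$, and let $r:(-\infty,b]\to\mathbb R$. A policy with $J^\pi\le r$ on $(-\infty,b]$ exists if and only if $r\ge\rho$ on $(-\infty,0]$ and some envelope satisfies $G(\theta)\le\theta r(\theta)$ on $(0,b]$.

We first construct a deterministic controller that meets the bounds for $\theta>0$ up to a small error. We then remove the error and include $\theta\le0$.

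### B. A Controller with One Counter

**Proposition IV.2.** Let $G$ be a Lipschitz envelope and $\varepsilon>0$. There are a deterministic policy with one scalar memory variable and a constant $C$ such that
$$\log\mathbb E\,e^{\theta S_N+b\bar\lambda^\top\mathsf x_N}\le N(G(\theta)+\varepsilon)+b\bar\lambda^\top x_0+C\tag{12}$$
for all $N\ge0$, $x_0\in\mathcal X$, and $\theta\in[0,b]$.

*Proof.* Let $L>0$ be a Lipschitz constant of $G$. Choose $h>0$ such that $b/h\ge2$ is an integer and $(3L+2)h\le\varepsilon$. We charge the state cost one step early by setting
$$\hat\ell:=\ell-|x|+|\mathsf x^+|\ge|\mathsf x^+|.$$
Let $\bar v:=b(\bar\lambda-\eta)\succeq0$. For $0<\theta\le b$ and $0\preceq v\preceq\bar v$, equation (1) becomes
$$\inf_u\log\mathbb E_{x,u}e^{\theta\hat\ell+v^\top\mathsf x^+}=\gamma_\theta(v)+\phi_\theta(v)^\top x,\tag{13}$$
where
$$\gamma_\theta(v):=\theta\Gamma_\theta(\eta+v/\theta),\qquad\phi_\theta(v):=\theta\big(\Phi_\theta(\eta+v/\theta)-\eta\big).$$
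Since $\hat\ell\ge0$, the left-hand side of (13) is nonnegative and nondecreasing in $(\theta,v)$, and it is finite at $(b,\bar v)$. Thus both maps are well defined, nonnegative, and nondecreasing.

We first construct the rules. Start from $(b,\bar v)$ and repeatedly replace $(\theta,v)$ by $(\theta',\phi_\theta(v))$, where
$$\theta'=\begin{cases}\theta-h,&\gamma_\theta(v)\le G(\theta)+h,\\ \theta,&\text{otherwise.}\end{cases}$$
Stop when the first coordinate equals $h$. The inequality $\phi_\theta(v)\preceq v$ holds initially and is preserved, so the second coordinate is nonincreasing.

This procedure terminates. The first step lowers $\theta$ because $\gamma_b(\bar v)=b\bar\Gamma\le G(b)$. If the procedure remained forever at some $\theta<b$, the vectors $\eta+v/\theta$ would decrease to a fixed point $\mu$ of $\Phi_\theta$ with $\theta\mu\preceq b\bar\lambda$. Lemma III.5(ii) and (iii) would give $\mu\preceq\bar\lambda_\theta$. Then $\gamma_\theta(v)\to\theta\Gamma_\theta(\mu)\le G(\theta)$, which is a contradiction.

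By monotonicity, every pair visited with $\theta<b$ satisfies $\gamma_\theta(v)\le G(\theta+h)+h$. Hence every visited pair satisfies $\gamma_\theta(v)\le G(\theta)+(L+1)h$. List the pairs in reverse order as $(\theta_j,v_j)$, $0\le j\le K$, so that $\theta_0=h$ and $(\theta_K,v_K)=(b,\bar v)$. Set $(\theta_{K+1},v_{K+1}):=(b,\bar v)$, and let $a_j$ be the minimizing rule in (13) at $(\theta_{j+1},v_{j+1})$. Then
$$\log\mathbb E_{x,a_j(x)}e^{\theta_{j+1}\hat\ell+v_{j+1}^\top\mathsf x^+}\le G(\theta_j)+(2L+1)h+v_j^\top x.\tag{14}$$

We now define the controller. Take thresholds from Lemma III.6 with $\delta=h$ and $M=L$. Let $g_j\in[0,L]$ be the left derivative of $G$ at $\theta_j$. Starting from $\mathsf z_0=|x_0|$, set
$$j_t=j(\mathsf z_t),\qquad\mathsf u_t=a_{j_t}(\mathsf x_t),\qquad\mathsf z_{t+1}=(\mathsf z_t-g_{j_t})_++\hat\ell_t.\tag{15}$$
Note that $\mathsf z_t\ge|\mathsf x_t|$ for all $t$. Define
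$$\Psi(z):=\int_0^z\theta_{j(s)}\,ds,\qquad V(z,x):=\Psi(z)+v_{j(z)}^\top x.$$

Consider one step from $(z,x)$ at level $j$. We have
$$\Psi((z-g_j)_+)\le\Psi(z)-(\theta_j-h)g_j.$$
For $j\ge1$, this holds because $z-g_j\ge m_{j-1}$ and $\theta_{j-1}\ge\theta_j-h$. For $j=0$, it holds because $\theta_0=h$. If the next level is $i$, convexity of $\Psi$ therefore gives
$$V(\mathsf z^+,\mathsf x^+)\le\Psi(z)-\theta_jg_j+Lh+\theta_i\hat\ell+v_i^\top\mathsf x^+.$$
On $\{i\le j+1\}$, we apply (14). On $\{i\ge j+2\}$, we have $\ell+|\mathsf x^+|\ge\hat\ell>m_{j+2}-m_{j+1}$ and $\theta_i\hat\ell+v_i^\top\mathsf x^+\le b(\ell+\bar\lambda^\top\mathsf x^+)$, so we apply (6). Since $e^c+h\le e^{c+h}$ for $c\ge0$, we obtain
$$\log\mathbb E\,e^{V(\mathsf z^+,\mathsf x^+)}\le V(z,x)+G(\theta_j)-\theta_jg_j+\varepsilon.$$
Convexity of $G$ gives $G(\theta_j)-\theta_jg_j\le G(\theta)-\theta g_j$ for every $\theta\in[0,b]$. Iterating, and using $V(|x_0|,x_0)\le b\bar\lambda^\top x_0$, yields
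$$\log\mathbb E\exp\Big(V(\mathsf z_N,\mathsf x_N)+\theta\sum_{t<N}g_{j_t}\Big)\le N(G(\theta)+\varepsilon)+b\bar\lambda^\top x_0.\tag{16}$$

Finally, (15) implies $S_N\le\mathsf z_N-|\mathsf x_N|+\sum_{t<N}g_{j_t}$. As $\mathsf z_N\ge|\mathsf x_N|$ and $\theta\le b$,
$$\theta S_N+b\bar\lambda^\top\mathsf x_N\le b\mathsf z_N+\bar v^\top\mathsf x_N+\theta\sum_{t<N}g_{j_t}.$$
The function $bz+\bar v^\top x-V(z,x)$ is constant for $z\ge m_K$ and bounded on $\{|x|\le z<m_K\}$. Thus (16) implies (12). ∎

### C. Exact Attainment and Nonpositive Risk Parameters

For $\theta\le0$, we try the optimal stationary rule and abandon it if the cost or the state becomes too large. In a block of length $T$, we monitor the inequalities
$$S_t\le t\rho(0)+T/\log T,\qquad|\mathsf x_t|\le T/\log T.\tag{17}$$

**Lemma IV.3.** Fix a margin, $\theta\le0$, and $R>0$. Apply $a_\theta(\cdot;\lambda_\theta)$ from an initial state $x$, and let $A_{T,n}$ be the event that (17) holds for all $t\le n$. As $T\to\infty$,
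$$\mathbb E[e^{\theta S_n};A_{T,n}]\ge(1-o(1))\,e^{\theta(n\rho(\theta)+\lambda_\theta^\top x)},$$
uniformly in $n\le T$ and $|x|\le R$.

The proof is given in the Appendix.

*Proof of Theorem IV.1.* We first define the policy for (i). Let $G_i$ be the piecewise-linear interpolant of $G$ on the multiples of $b/2^i$. Each $G_i$ is a Lipschitz envelope, $G_i\ge G$, and $G_i\to G$ pointwise. Let $\pi_i$ and $C_i$ be given by Proposition IV.2 for $G_i$ and $\varepsilon=1/i$.

Enumerate the nonpositive rationals as $\vartheta_0=0,\vartheta_1,\dots$, and set $\alpha_i:=a_{\vartheta_i}(\cdot;\lambda_{\vartheta_i})$. Enlarge $C_i$ so that it also serves in Assumption III.3 for $\alpha_0,\dots,\alpha_i$ at $(b,\bar\lambda)$. For $k\ge k_0$, with $k_0\ge5$ large, choose $i(k)\to\infty$ so slowly that $1\le i(k)\le\sqrt k$ and $C_{i(k)}\le\sqrt k$.

Divide time into blocks of lengths $T=2^k$, $k\ge k_0$. At the start of block $k$, draw each of $\alpha_1,\dots,\alpha_{i(k)}$ with probability $1/k$, and draw $\alpha_0$ otherwise. Measuring time and cost from the start of the block, use three phases:

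1. Apply the drawn rule until (17) first fails or time $T-k^2$ is reached. Call this time $\tau$.
2. Apply $\pi_{i(k)}$, started afresh, from time $\tau$ until time $T-k^2$.
3. Apply $\bar a$ for the last $k^2$ steps.

*Positive parameters.* Fix $\theta\in(0,b]$, a block with initial state $x$, and $n\le T$. If $\min\{\tau,n\}=s\ge1$, then (17) holds at time $s-1$. Assumption III.3 and $\theta\rho(0)\le G(\theta)$ give
$$\mathbb E\big[e^{\theta S_s+b\bar\lambda^\top\mathsf x_s};\min\{\tau,n\}=s\big]\le\exp\big(sG(\theta)+O(T/\sqrt k)\big).$$
For $s=0$, the left-hand side is at most $e^{b\bar\lambda^\top x}$. Conditionally on the history at time $s$, apply (12) to the second phase and (4) to the third. Summing over $s$ gives
$$\log\mathbb E\,e^{\theta S_n+b\bar\lambda^\top\mathsf x_n}\le nG(\theta)+b\bar\lambda^\top x+o(T),$$
uniformly in $x$ and $n\le T$. These bounds compose over successive blocks. The blocks meeting $[0,N]$ have total length $O(N)$, so in global time
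$$\log\mathbb E\,e^{\theta S_N+b\bar\lambda^\top\mathsf x_N}\le NG(\theta)+o(N).\tag{18}$$
This proves the bounds on $(0,b]$ and membership in $\Pi(b,\bar\lambda)$.

*The parameter zero.* Choose $\kappa\in(0,1)$ with $\eta\succeq\kappa\bar\lambda$. By (4), Jensen's inequality, and Assumption III.2, applying $\bar a$ for $n$ steps from $x$ gives
$$\mathbb ES_n\le n\bar\Gamma+\bar\lambda^\top x,\qquad\mathbb E|\mathsf x_n|\le\mathbb E\bar\lambda^\top\mathsf x_n\le(1-\kappa)^n\bar\lambda^\top x+\bar\Gamma/\kappa.\tag{19}$$
By (18), the mean state entering the third phase of block $k$ is $O(2^k)$. Hence $\mathbb E|\mathsf x|\le1+\bar\Gamma/\kappa$ at the start of all sufficiently late blocks.

Lemma IV.3 now shows that, with probability tending to one, block $k$ draws $\alpha_0$ and satisfies (17) through time $T-k^2$. On this event, the third phase has conditional expected cost $o(T)$ by (19). Thus the block variable
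$$\xi_k:=T^{-1}\max_{n\le T}(S_n-n\rho(0))_+$$
tends to zero in probability. It is at most $2^{-k}$ times the total cost up to global time $2^{k+1}$, so it is bounded in $L^2$ by (18). Therefore $\mathbb E\xi_k\to0$. Summing over blocks gives $J^\pi(0)\le\rho(0)$.

*Negative parameters.* Fix $\theta=\vartheta_i<0$ and let $R:=4(1+\bar\Gamma/\kappa)$. Consider a late block with initial state $|x|\le R$. It draws $\alpha_i$ with probability $1/k$. If (17) holds at time $T-k^2$, then (19) and Markov's inequality show that, with conditional probability at least $1/2$, the third phase costs $O(T/\log T)$ and ends in $\{|x|\le R\}$. Together with Lemma IV.3, this gives
$$\mathbb E[e^{\theta S_T};|\mathsf x_T|\le R]\ge e^{T\theta\rho(\theta)-o(T)},\qquad\mathbb Ee^{\theta S_n}\ge e^{n\theta\rho(\theta)-o(T)},$$
uniformly in $|x|\le R$ and $n\le T$. For $n>T-k^2$, the second bound follows from the first because $S_n\le S_T$. Every sufficiently late block starts in $\{|x|\le R\}$ with positive probability. Composing these bounds from one such block onward gives $J^\pi(\theta)\le\rho(\theta)$.

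For arbitrary $\theta<0$, take a rational $\vartheta\in(\theta,0)$. Nonnegativity of the cost gives $|\vartheta|\mathcal R_\vartheta(S_N)\le|\theta|\mathcal R_\theta(S_N)$ under every policy. Hence
$$J^\pi(\theta)\le J^\pi(\vartheta)\le\rho(\vartheta)\le(\theta/\vartheta)\rho(\theta).$$
Letting $\vartheta\downarrow\theta$ and using (3) proves (i).

Sufficiency in (ii) follows from (i). For necessity, suppose that $J^\pi\le r$. Equation (3) gives $r\ge\rho$. The function $G(\theta):=\theta J^\pi(\theta)$ is finite on $[0,b]$, and it is convex as an upper limit of convex functions. It is an envelope by (8) and by $J^\pi(b)\ge\rho(b)=\bar\Gamma$. ∎

### D. Mixed Problems, Convergence, and Simultaneous Optimality

In this subsection, $(b,\lambda_b)$ is assumed to be a margin, and (5) is used with $\bar\lambda=\lambda_b$.

**Corollary IV.4.** Let $r\ge\rho(b)$. For $0<\theta<b$,
$$\min\{J^\pi(\theta):J^\pi(b)\le r\}=r-\frac{b-\theta}{\theta}\inf_{\theta\le\vartheta<b}\frac{\vartheta\,(r-\bar\rho(\vartheta))}{b-\vartheta}.\tag{20}$$
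For $\theta\le0$, the minimum is $\rho(\theta)$.

*Proof.* Let $y$ be the right-hand side of (20). It is the smallest number for which the segment from $(\theta,\theta y)$ to $(b,br)$ lies above $\vartheta\mapsto\vartheta\bar\rho(\vartheta)$ on $[\theta,b)$. Since $\vartheta\mapsto\vartheta J^\pi(\vartheta)$ is an envelope for every feasible policy, $J^\pi(\theta)\ge y$.

Conversely, $\bar\rho(\theta)\le y\le r$, and $\bar\rho$ is nondecreasing. Hence the piecewise-linear function through $(0,0)$, $(\theta,\theta y)$, and $(b,br)$ is an envelope, and Theorem IV.1(i) applies. For $\theta\le0$, use the envelope $G(\vartheta)=\vartheta r$. ∎

**Corollary IV.5.** Suppose that $\Phi_\theta(\lambda)$ is jointly continuous for $0<\theta\le b$ and $0\preceq\lambda\preceq\lambda_b$. Suppose also that, in this range, $\Gamma_\theta(\lambda)<\Gamma_\theta(\mu)$ whenever $\lambda\preceq\mu$ and $\lambda\ne\mu$. The following statements are equivalent.

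(i) The map $\theta\mapsto\lambda_\theta$ is continuous on $(0,b]$.

(ii) For every $\theta\in(0,b)$ and $0\preceq\lambda\preceq\lambda_b$, we have $\Phi_\theta^n(\lambda)\to\lambda_\theta$.

(iii) For every $\theta\in(0,b)$, we have $\inf\{J^\pi(\theta):J^\pi(b)<\infty\}=\rho(\theta)$.

Moreover, one policy is optimal for all $\theta\le b$ if and only if $\theta\rho(\theta)$ is convex on $[0,b]$. In that case, (i)–(iii) hold.

*Proof.* The iterates in (ii) lie between those started at $0$ and at $\lambda_b$. Thus (ii) is equivalent to $\bar\lambda_\theta=\lambda_\theta$ on $(0,b)$. By (8) and strict monotonicity of $\Gamma_\theta$, so is (iii).

The map $\theta\mapsto\lambda_\theta$ is left-continuous, since joint continuity makes its left limit a fixed point below $\lambda_\theta$. Therefore Lemma III.5(iii) shows that (ii) implies (i).

Assume (i), fix $\theta\in(0,b)$, and let $\vartheta\in[\theta,b]$ be minimal with $\bar\lambda_\theta\preceq\lambda_\vartheta$. Suppose that $\vartheta>\theta$. Since $\lambda_\vartheta$ is interior, continuity gives $\vartheta'\in(\theta,\vartheta)$ with $\theta\bar\lambda_\theta\preceq\theta\lambda_\vartheta\preceq\vartheta'\lambda_{\vartheta'}$. Lemma III.5(ii) then gives $\bar\lambda_\theta\preceq\lambda_{\vartheta'}$, contradicting minimality. Hence $\vartheta=\theta$, which proves (ii).

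If one policy is optimal throughout, then $\theta\rho(\theta)=\theta J^\pi(\theta)$ is convex on $[0,b]$. Conversely, convexity makes $\rho$ continuous on $(0,b)$. The right limit $\lambda_{\theta+}$ then satisfies $\Gamma_\theta(\lambda_{\theta+})\le\rho(\theta+)=\Gamma_\theta(\lambda_\theta)$, so $\lambda_{\theta+}=\lambda_\theta$. Thus (i) holds and $\bar\rho=\rho$. Apply Theorem IV.1(i) with $G(\theta)=\theta\rho(\theta)$. ∎

## V. Examples

### A. Outbreak Control and the Price of Robustness

Let $x\ge0$ be the number of active cases, of which $u\in[0,x]$ are isolated. For $\bar w,m,c>0$, consider
$$\mathsf x^+\sim\operatorname{Poisson}\big(\bar w+m(x-u)\big),\qquad\ell=x/10+cu.$$
After the substitution $u=x/2+u'$, this is one of the positive linear systems with Poisson disturbances in [1]. All our assumptions hold, $\mathcal D_\theta=\mathbb R_{\ge0}$, and for $\theta\neq0$,
$$\Phi_\theta(\lambda)=\frac1{10}+\min\Big\{c,\ m\frac{e^{\theta\lambda}-1}{\theta}\Big\},\qquad\Gamma_\theta(\lambda)=\bar w\,\frac{e^{\theta\lambda}-1}{\theta}.$$

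Take $m=1/2$ and $c=19/10$. Without isolation, the fixed-point equation for $v=\theta\lambda$ is $v=\theta/10+(e^v-1)/2$. At $\theta=1$, this is the nonuniqueness example in [1, Sec. IV-B]. For $\theta>0$, it is solvable exactly when
$$\theta\le\theta_{\rm f}:=10\log2-5\approx1.931.$$
Hence $\lambda_b=2$ for every $b>\theta_{\rm f}$. The point $2$ is a fixed point of $\Phi_\theta$ exactly when $(e^{2\theta}-1)/(2\theta)\ge19/10$, that is, when $\theta\ge\theta_{\rm h}\approx0.585$. For smaller positive $\theta$, it lies between the two roots without isolation, so its iterates decrease to $\lambda_\theta$. Thus, for $b>\theta_{\rm f}$,
$$\bar\lambda_\theta=\begin{cases}\lambda_\theta,&0<\theta<\theta_{\rm h},\\2,&\theta_{\rm h}\le\theta<b.\end{cases}$$

Since $\lambda_\theta<2$ for $\theta\le\theta_{\rm f}$, the constraint $J^\pi(b)<\infty$ raises the optimal cost exactly for $\theta\in[\theta_{\rm h},\theta_{\rm f}]$. At $\theta=1$, the fixed points are approximately $0.228$, $1.096$, and $2$, and
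$$\rho(1)\approx0.256\,\bar w,\qquad\bar\rho(1)=(e^2-1)\bar w\approx6.389\,\bar w.$$
The unconstrained optimum isolates nobody. Among policies with finite cost at $b=2$, none improves on isolating everybody, whatever memory or randomization it uses. For larger $c$, the value $\rho(1)$ is unchanged and $\bar\rho(1)=(e^{c+1/10}-1)\bar w$, so the ratio is unbounded.

Now take $m=2$, $c=19/10$, and $\theta=-2$. Then $m(e^{\theta\lambda}-1)/\theta<1<c$, so the stationary optimal rule isolates nobody and $\mathbb E\mathsf x_t$ grows exponentially. However, $(b,2)$ is a margin for every $b>0$. Theorem IV.1 therefore gives an equally good risk-seeking policy with $\log\mathbb E\exp(\frac b{10}\sum_{t<N}\mathsf x_t)=O(N)$.

### B. Wastewater Treatment

In the model of [1, Sec. VI-B], the optimal stationary rule changes at $\theta_2\approx-0.261$ and at $\theta_1\approx0.322$. For $\theta\ge0$, the formulas there give $\theta\rho(\theta)=\sum_{i=1}^3\bar w^{(i)}(e^{v_i(\theta)}-1)$, with $\bar w^{(i)}>0$ and
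$$v_1(\theta)=\min\{3\theta/2,\ 8\theta/25+e^\theta-1\},\qquad v_2(\theta)=9\theta/8,\qquad v_3(\theta)=\theta/10.$$
Corollary IV.5 applies for every $b>0$. The smallest fixed point is continuous in $\theta$, so requiring finite cost at $b$ never changes the infimum. The function $\theta\rho(\theta)$ is convex on $[0,\theta_1]$ and has a concave kink at $\theta_1$. Hence one policy is optimal for all $\theta\le b$ exactly when $b\le\theta_1$. The change of rule at $\theta_2$ forces no compromise between risk attitudes, while the change at $\theta_1$ does.

## VI. Conclusion

For affine Bellman problems satisfying Assumptions III.1–III.3, we characterized the time-average costs that one policy can achieve at all risk parameters up to any level $b$ for which $(b,\lambda_b)$ is a margin. The recursion started at zero gives the unconstrained optimum. The same recursion started at $\lambda_b$ gives the optimum under the robustness constraint, and convexity is the only further restriction. The results are asymptotic, and the thresholds in our controllers may be large. Finite-horizon bounds, and an extension from Assumption III.2 to finite-step cost observability, remain open.

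## Appendix: Proof of Lemma IV.3

Let $\mathsf y_t:=\lambda_\theta^\top\mathsf x_t\ge|\mathsf x_t|$ and $M_t:=S_t+\mathsf y_t-\mathsf y_0-t\rho(\theta)$. Choose $\kappa\in(0,1)$ with $\eta\succeq\kappa\lambda_\theta$, so that $\ell_t\ge\kappa\mathsf y_t$. By (1), $e^{\theta M_t}$ is a positive mean-one martingale. Let $\mathbb Q$ have density $e^{\theta M_T}$. Since $-\theta\mathsf y_n\ge0$,
$$\mathbb E[e^{\theta S_n};A_{T,n}]\ge e^{\theta(n\rho(\theta)+\mathsf y_0)}\,\mathbb Q(A_{T,T}).$$
Moreover, $S_t\le t\rho(0)+M_t+\mathsf y_0$. It therefore suffices to show that $\max_{t\le T}M_t$ and $\max_{t\le T}\mathsf y_t$ are $o(T/\log T)$ in $\mathbb Q$-probability. All bounds below are uniform in $|x|\le R$.

Suppose that $\theta<0$. Then $e^{|\theta|M_t}$ is a $\mathbb Q$-martingale, so Doob's inequality gives $\mathbb Q(\max_{t\le T}M_t>d)\le e^{-|\theta|d}$. The same martingale property and $\ell_t\ge\kappa\mathsf y_t$ give
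$$\mathbb E_{\mathbb Q}e^{|\theta|\mathsf y_{t+1}}\le e^{|\theta|\rho(\theta)}\,\mathbb E_{\mathbb Q}e^{|\theta|(1-\kappa)\mathsf y_t}\le e^{|\theta|\rho(\theta)}\big(\mathbb E_{\mathbb Q}e^{|\theta|\mathsf y_t}\big)^{1-\kappa}.$$
These exponential moments are thus bounded, and a union bound gives $\max_{t\le T}\mathsf y_t=O(\log T)$ in probability.

Suppose that $\theta=0$. Then $\mathbb Q$ is the original law and $M_t$ is a martingale. Equation (1) and Assumption III.3 at $(b,\bar\lambda)$ give
$$\mathbb E[\mathsf y_{t+1}\mid\mathsf x_t]\le\rho(0)+(1-\kappa)\mathsf y_t,\qquad\mathbb E[(\ell_t+\mathsf y_{t+1})^2\mid\mathsf x_t]\le C(1+\mathsf y_t)^2.$$
For $q\in(1,2)$, Hölder's inequality yields
$$\mathbb E[\mathsf y_{t+1}^q\mid\mathsf x_t]\le\big(\rho(0)+(1-\kappa)\mathsf y_t\big)^{2-q}\big(C(1+\mathsf y_t)^2\big)^{q-1}.$$
Choose $q$ so close to one that $(1-\kappa)^{2-q}C^{q-1}<1$. The right-hand side is then at most $\beta\mathsf y_t^q+C'$ for some $\beta<1$. Hence $\mathsf y_t$ is bounded in $L^q$, and so are the increments of $M_t$. Burkholder's inequality gives $\mathbb E\max_{t\le T}|M_t|^q=O(T)$, and also $\mathbb E\max_{t\le T}\mathsf y_t^q\le\sum_{t\le T}\mathbb E\mathsf y_t^q=O(T)$. Both maxima are therefore $O(T^{1/q})$ in probability. ∎
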